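# The Price of Depth in Multi-Stage Systems with Complete One-Hop Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much regret a multi-stage system pays for being distributed when it needs neither exploration nor education. Each node of a tree selects one child per round and then sees the realized costs of all its children. For $L$ stages and $D$ children per node, Hou obtained regret $2L\sqrt{T\log D}$ over $T$ rounds, while a centralized learner achieves $O(\sqrt{LT\log D})$. We show that nearly all of this gap is unavoidable.

Against adaptive adversaries, we determine the minimax regret of every tree up to a universal constant. It is $\Theta(\Gamma\sqrt T)$ for an explicit parameter $\Gamma$, which gives $\Theta(L\sqrt{T\log D})$ on complete trees. Independent Bernoulli costs already force this regret up to a factor $O(\sqrt{\log(2+\Gamma)})$. Some such factor is necessary: against oblivious adversaries, the minimax regret of the complete binary tree is $L\sqrt T/(\log L)^{\Theta(1)}$.

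## 1 Introduction

Consider a service in which a request is routed to a region, then to a server, and then to one of the server's neural networks. A different agent makes each decision. An agent can see how its options performed, but not the decisions behind that performance.

Hou [1] models such a system as a tree and shows that, under bandit feedback, a node must explore, exploit, and educate its children. As a preliminary, he treats *complete one-hop feedback*, where every node sees the outcomes of all its children in every round. Exploration and education are then free. Yet his bound for that case, obtained by adding one regret term per stage, exceeds the centralized rate by a factor $\sqrt L$. Do the regrets of different stages really add up, or could jointly designed policies avoid this?

A lower bound for one node does not answer the question. A node's inputs are produced by other learners, so the adversary does not control them. Children might even use their choices to signal to their parents.

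We first define a parameter $\Gamma$ of the tree and give a policy with regret $O(\Gamma\sqrt T)$. With $N$ leaves, $\Gamma$ lies between order $\sqrt{\log N}$ and order $\log N$, whatever the depth. We prove a matching lower bound for all distributed policies against adaptive adversaries, and a nearly matching one for stationary costs.

Next, we consider oblivious adversaries, the setting of [1]. Here the regrets need not fully add up. If each node privately draws an initial preference between its children, some stretch of consecutive nodes will happen to prefer the path to the best leaf. The adversary cannot know where. We give a policy under which such a stretch spreads upward before the stages above it accumulate much regret.

For the complete binary tree and $T$ at least a constant times $L^2$, the results are as follows.

| Costs | Bound in [1] | Our lower bound | Our upper bound |
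|---|---|---|---|
| Stochastic or oblivious | $O(L\sqrt T)$ | $\Omega(L\sqrt T/\sqrt{\log L})$ | $O(L\sqrt T/(\log L)^{\varepsilon})$ |
| Adaptive | not considered | $\Omega(L\sqrt T)$ | $O(L\sqrt T)$ |

Our proof gives $\varepsilon=10^{-6}$, so this improvement is asymptotic rather than practical. We do not determine the best exponent.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 present the two policies, Section 6 proves the lower bounds, and Section 7 concludes. The lemmas are proved in the appendices.

## 2 Related Work

**Hierarchies of learners.** Singla, Hassani, and Krause [2] and Agarwal et al. [3] combine learners that receive feedback only when selected. That difficulty is absent here. Hierarchical versions of Hedge appear in [4, 5] and, as in [1], are analyzed level by level. We know of no earlier lower bound that separates complete one-hop feedback from centralized learning. Zuo [6] uses a hidden dyadic path to prove a $\sqrt T\log N$ lower bound for a different problem, in which a single learner has two-point feedback.

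**Non-uniform and interval regret.** Our single-node policies are built from known tools. These are Prod [7], its version with multiple learning rates [8], protection of a favored expert [9, 10], and dyadic intervals [11]. Koolen [12] studies the trade-off between regrets to different experts. Lemma 1 repackages such results. Our contributions are the lower bounds and the multi-stage mechanism of Section 5.

**Aggregation in networks.** Information loss across stages has been studied for hypothesis testing on trees [13] and for batch regression on acyclic graphs [14]. Selection with imprecise comparisons [15] also involves small errors that accumulate over successive matches. These works do not concern online regret.

## 3 System Model

We use the notation of [1]. The system is a tree with root $r$ and $N\ge2$ leaves, each at most $L$ hops from $r$. A non-leaf node $i$ has a set $\mathcal C_i$ of at least two children.

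In round $t$, each leaf $j$ has a cost $y[j,t]=c[j,t]\in[0,1]$. Each non-leaf node $i$ chooses $f[i,t]\in\mathcal C_i$. It then observes $y[j,t]$ for all $j\in\mathcal C_i$ and reports $y[i,t]=y[f[i,t],t]$ to its parent. Nothing else is communicated.

A node's policy may depend on the tree, on $T$, on its past observations, and on private randomness that is independent across nodes. Let $x[i,j,t]$ be the probability that $f[i,t]=j$, given the node's past observations and choices. The regret is
$$\max_{\text{leaves } j}\ E\sum_{t=1}^T\big(y[r,t]-c[j,t]\big).$$

We consider three classes of costs:

- *Stochastic:* independent Bernoulli variables, with a fixed mean for each leaf.
- *Oblivious:* an arbitrary table fixed in advance.
- *Adaptive:* the costs of round $t$ may depend on all earlier choices and costs.

Their minimax regrets satisfy $R_{\rm sto}\le R_{\rm obl}\le R_{\rm ada}$. Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

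**Definition 1.** For $\omega\ge1$, let $\psi_\omega(p)=\sqrt{\omega+\log(1/p)}-\sqrt\omega$. Give each non-root node $j$ a weight $p_j\in(0,1)$ so that the weights of siblings sum to one and $\sum\psi_\omega(p_j)$ is the same along every root-to-leaf path. Call this common value $\Gamma_\omega$, and let $\Gamma=\Gamma_1$.

The weights are computed from the leaves up. If the subtrees below a node have values $g_j$, the node's value is the unique $g>\max_j g_j$ with $\sum_j\psi_\omega^{-1}(g-g_j)=1$. Any other sibling weights $\pi$ have $\pi_j\le p_j$ for some child $j$ of each node. Hence $\Gamma_\omega$ is also the smallest achievable maximum path sum. We have
$$\sqrt{1+\log N}-1\le\Gamma\le\tfrac12\log N,\qquad \Gamma/\sqrt\omega\le\Gamma_\omega\le\Gamma.\tag{1}$$
The first bound holds because some path has $\prod p_j\le1/N$ and $\sqrt{1+z}-1$ is subadditive. The second follows by weighting children in proportion to their numbers of leaves. The last two follow from $\psi_1/\sqrt\omega\le\psi_\omega\le\psi_1$.

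The complete $D$-ary tree has $\Gamma_\omega=L\psi_\omega(1/D)$. In contrast, take the binary chain of [1, Section 6], where every non-leaf node has a leaf child. Giving weight $1/N$ to one leaf child of each node shows that $\Gamma\le\frac12+\sqrt{\log(L+1)}$.

## 4 Preliminary: A Policy for Arbitrary Trees

**Lemma 1.** For any positive probability vector $(p_j)_{j\in\mathcal C_i}$, node $i$ has a policy such that, for all report sequences and every child $j$,
$$\sum_{t=1}^T\Big(\sum_{k}x[i,k,t]\,y[k,t]-y[j,t]\Big)\le C\psi_1(p_j)\sqrt T.$$

The proof is in Appendix A.

**Theorem 1.** Every tree has $R_{\rm ada}\le C\Gamma\sqrt T$.

*Proof.* Apply Lemma 1 at every node, with the weights that define $\Gamma$. Take expectations and sum along the path to any leaf. ∎

**Remark 1.** It matters that nodes report realized costs. Suppose they could instead report $\bar y[i,t]=\sum_jx[i,j,t]\bar y[j,t]$, with $\bar y=c$ at the leaves. Weight a child $j$ with $N_j$ leaves by $N_j\prod_{u<t}(1-\eta\bar y[j,u])$. Each node's weight then equals the sum of its children's weights. By this standard observation, the system simulates centralized Prod [7] and has regret $O(\sqrt{T\log N})$.

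## 5 Policy against Oblivious Adversaries

In this section every non-leaf node has two children. By appending zero-cost rounds, we may assume that $T$ is a power of two. For an interval of rounds $I=(t_1,t_2]$, let $|I|=(t_2-t_1)/T$. The normalized regret of node $i$ to its child $j$ is
$$\mathrm{reg}_j(I)=T^{-1/2}\sum_{t\in I}\big(y[i,t]-y[j,t]\big).$$

The node's *credit* against $j$ is the largest lead it has ever held over $j$, with a random head start $\xi_j$:
$$M_j(t)=\max\Big\{\xi_j,\ \max_{0\le u\le t}\big(-\mathrm{reg}_j((0,u])\big)\Big\}.$$
The node handicaps each child by a small power $\alpha=1/100$ of this credit.

**Algorithm 1: Credit-Prod at node $i$**

1. For each child $j$, let $\xi_j$ be an independent mean-one exponential variable, capped at $\sqrt T$.
2. For each child $j$, dyadic interval $J$, and power of two $\eta\in[1,\sqrt T]$, set $W(j,J,\eta)=|J|^2/\eta$.
3. In each round $t$:
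   - Choose $f=j$ with probability proportional to $\sum_{J\ni t}\sum_\eta\eta\,W(j,J,\eta)$.
   - Observe the reports and set $\tilde y_j=y[j,t]/\sqrt T+M_j(t-1)^\alpha/T$.
   - For all $j$, $\eta$, and $J\ni t$, multiply $W(j,J,\eta)$ by $1+\frac\eta4(\tilde y_f-\tilde y_j)$.

**Lemma 2.** Fix the children's report sequences and the head starts. There is a random $K\ge1$ with $P(K>z)\le Ce^{-z/C}$ such that, for each child $j$ with sibling $\bar j$ and each $I=(t_1,t_2]$:

(a) $\mathrm{reg}_j(I)\le(K+M_j(t_2)^\alpha)|I|^{1/4}$.

(b) If $\Delta:=M_{\bar j}(t_1)^\alpha-M_j(t_2)^\alpha\ge1$, then $\mathrm{reg}_j(I)\le K\Delta^{-1/4}$.

The proof is in Appendix B.

**Remark 2.** By (b), a node with much credit against one child loses almost nothing to the other. A stretch of such nodes therefore passes low costs upward almost intact. The node above the stretch either has an equally good alternative, or earns credit and joins the stretch. The analysis makes this dichotomy precise.

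Fix a cost table and a best leaf. Number the nodes on its path $0,1,\dots,L$, starting from the leaf, and call them *levels*. A shorter path only improves the final bound. Condition on all reports of off-path children. Because the costs are oblivious, these reports are independent of the private randomness on the path. Until the proof of Theorem 2, assume that $L$ exceeds a universal constant and that $\sqrt T\ge L/\log L$.

We work at several scales. Let $\gamma=10^{-5}$. Let $\ell_0$ be the largest power of two at most $\sqrt{\log L}$, and let $\ell_{s+1}$ be the smallest power of two at least $\ell_s^{1+\gamma}$. Let $S$ be the first index with $\ell_S\ge L^{1/3}$, and put $w=\ell_1$. Then
$$S=O(\log\log L),\quad \ell_{S+2}\le\sqrt L,\quad \ell_{s+2}\le\ell_s^{1+3\gamma},\quad w^{3/2}=o(\log L).$$

At scale $s\in\{0,\dots,S\}$, write $d=\ell_{s+2}$ and $\kappa=d^\gamma$, and let $n$ be the largest power of $1/2$ at most $\kappa^{-24}$. An *$s$-cell* is a dyadic time interval of length $n$. *Grid times* are the endpoints of $S$-cells.

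Let $Z_k(I)$ be the sum of the reports of level $k$ over $I$, divided by $\sqrt T$. Define $Y_k(I)$ likewise for its off-path child, and put $\rho_k=Z_k-Z_{k-1}$. We abbreviate the argument $(0,t]$ to $t$. Our task is to bound $\sum_k\rho_k(T)$.

Let $A_k(t)$ and $B_k(t)$ be the credits of level $k$ against its off-path and on-path child, respectively. Let $K_k=\max\{K,\,B_k(0),\,A_k(0)-\sqrt w\}$, where $K$ comes from Lemma 2 at level $k$. Then $K_k$ also has an exponential tail, and for every $I=(t_1,t_2]$,
$$\rho_k(I)\le(K_k+B_k(t_2)^\alpha)|I|^{1/4},\tag{2}$$
$$Z_k(I)-Y_k(I)\le K_k+A_k(t_2)^\alpha,\tag{3}$$
$$\rho_k(I)\le K_k\Delta^{-1/4}\quad\text{if }\Delta=A_k(t_1)^\alpha-B_k(t_2)^\alpha\ge1,\tag{4}$$
$$B_k(0)\le K_k,\qquad A_k(0)\le K_k+\sqrt w.\tag{5}$$
Put $b_k(t)=K_k^2+B_k(t)$ and $b_k=b_k(T)\ge1$.

**Lemma 3.** At every scale, properties (2)–(5) imply
$$-B_k(t)\le\rho_k(t)\le3K_k-B_k(t)/2,\tag{6}$$
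$$-A_k(t)\le Z_k(t)-Y_k(t)\le3K_k+\sqrt w,\tag{7}$$
$$\rho_k(I)\le2\sqrt{b_k(t_2)}\,|I|^{1/4},\tag{8}$$
$$\rho_k(I)\le2b_k(t_2)\kappa^{-50}\quad\text{if }A_k(t_1)\ge d^{1/4}.\tag{9}$$

The proof is in Appendix C.

We next ask what would have happened if $w$ consecutive levels had drawn favorable head starts.

**Definition 2.** A *seed* is a multiple $a$ of $\ell_0$ with $0\le a\le L-\ell_{S+2}$. A *scenario* for $a$ is an assignment of head starts and choice sequences to levels $a+1,\dots,L$, run on the actual reports of level $a$ and of the off-path children. Its quantities are marked by primes and must satisfy:

- (2)–(5) with $K'_k=\max\{k-a,w\}^\gamma$;
- $A'_k(0)\ge\sqrt w$ for $a<k\le a+w$.

The seed is *lucky* if the actual execution is one of its scenarios. Its *front* $F_a(t)$ is the least $k>a$ such that $A'_k(t)<\sqrt{k-a}$ in some scenario, or $\infty$ if there is no such $k$.

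The front is nondecreasing in $t$ and exceeds $a+w$. It does not depend on the private randomness above level $a$.

For a set $U$ of levels, call $V\subseteq U$ *admissible* if it meets each maximal interval of $U$ in an upper segment, possibly empty. Let $\Phi(U,I)\ge0$ be the maximum of $\sum_{k\in V}\rho_k(I)$ over admissible $V$.

This function is subadditive in $U$. Indeed, take a segment of an admissible subset of $U_1\cup U_2$. Choose a maximal interval of $U_1$ or $U_2$ containing its lowest level, follow that interval to its top, and repeat. This cuts the segment into upper segments of distinct maximal intervals.

The next lemma says that the *actual* system accumulates little regret behind a front that stays nearby, whether or not the seed is lucky.

**Lemma 4.** Fix a scale $s$ and a seed $a$, and let $\beta=\sum_{k=a+1}^{a+d}b_k$. Summing over the $s$-cells $I=(t_1,t_2]$ with $F_a(t_2)\le a+d$,
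$$\sum_I\Phi\big((a,F_a(t_2)],I\big)\le C\beta\kappa^{-5}.$$

The proof is in Appendix D.

On the other hand, if many fronts travel far, one of their seeds is likely to be lucky. An *$s$-block* is a set of levels $[g,g+\ell_s)$ with $g$ a multiple of $\ell_s$. A seed *matures* at the first grid time with $F_a(t)>a+\ell_{S+1}$. We *discard* a seed if it matures before any lucky seed of its $S$-block has matured, counting ties in favor of the lucky seed. All other seeds are *retained*.

**Lemma 5.** With probability at least $1-1/L$, every $S$-block has at most $L^{1/6}$ discarded seeds.

The proof is in Appendix E.

An $s$-block $G$, where $s\le S$, *ignites* at the first grid time when one of its retained seeds has $F_a(t)>a+\ell_{s+1}$. Fix such a seed $a_G$. When $s=S$, the discarding rule lets us take $a_G$ lucky.

A block is *active* while it has ignited and no larger block containing it has. The *run* of an active block is $(a_G,F_{a_G}(t)]$ if $s<S$, and $(a_G,a_G+\ell_{S+1}]$ if $s=S$. Its length lies between $\ell_{s+1}$ and $\ell_{s+2}$; for $s<S$, a longer run would ignite the parent block. Let $U_s(t)$ be the union of the runs of active blocks of scale at least $s$.

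**Lemma 6.** (a) For each $k$ and $s$, the indicator of $k\in U_s(t)$ changes at most $4S+1$ times over the grid.

(b) On the event of Lemma 5, at most $CS\ell_0^{-\gamma}L$ levels lie outside $U_0(t)$ at each grid time.

The proof is in Appendix F.

**Theorem 2.** On every binary tree with at most $L$ stages, the regret of Credit-Prod against oblivious costs is at most
$$CL\sqrt T\,(\log 2L)^{-10^{-6}}.$$

*Proof.* For bounded $L$, the claim follows from (6), whose proof does not need $L$ to be large. If $\sqrt T<L/\log L$, it follows from the trivial bound $T$. We may therefore use the setting above. We first work on the event of Lemma 5.

Let $\bar U_s(I)$ be the union of $U_s(t)$ over grid times $t\in I$, and put
$$Q_s=\sum_{s\text{-cells }I}\Phi(\bar U_s(I),I),\qquad Q_{S+1}=0.$$
The set $\bar U_s(I)$ is the union of two parts. The first consists of the runs of $s$-blocks, each taken at its last active grid time in $I$. The second is $U'=\bigcup_{I'}\bar U_{s+1}(I')$, over the $(s+1)$-cells $I'\subseteq I$; it is empty if $s=S$. By subadditivity we may bound their contributions separately.

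*The runs of scale $s$.* Fix an $s$-block $G$ that is active at some time, and define $\beta$ from $a_G$ as in Lemma 4.

If $s<S$, Lemma 4 handles all cells at whose end $G$ is active. At most one other cell is involved, and by (8) it contributes at most $2\beta n^{1/4}$.

If $s=S$, use (8) for the cell at whose end $G$ ignites. In later cells, $A_k(t_1)\ge\sqrt{k-a_G}$ throughout the run, because $a_G$ is lucky. Apply (8) and Cauchy–Schwarz to the first $\sqrt d$ levels, and (9) to the rest. Since $\beta\ge d$, each such cell contributes at most $2d^{1/4}\sqrt\beta+2\beta\kappa^{-50}\le4\beta\kappa^{-50}$.

In both cases $G$ contributes at most $C\beta\kappa^{-5}$ in total. Each level lies in at most $d/\ell_s+1\le2\kappa^3$ of the windows $(a_G,a_G+d]$. So all $s$-blocks together contribute at most $C\kappa^{-2}\sum_kb_k$.

*The larger runs.* If $V$ is admissible in $U'$, then $V\cap\bar U_{s+1}(I')$ is admissible in $\bar U_{s+1}(I')$. Hence $\sum_{k\in V}\rho_k(I)$ is at most $\sum_{I'}\Phi(\bar U_{s+1}(I'),I')$, plus the regret of each $k\in V$ on the maximal stretches of subcells with $k\notin\bar U_{s+1}(I')$.

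Each such stretch borders a subcell with $k\in\bar U_{s+1}(I')$. By Lemma 6(a), level $k$ has at most $4S+1$ of them over the whole horizon. By (8), each costs at most $2b_kn^{1/4}$. Therefore
$$Q_s\le Q_{s+1}+CS\kappa^{-2}\sum_kb_k,\qquad\text{and so}\qquad Q_0\le CS^2\ell_0^{-2\gamma}\sum_kb_k.$$

*The uncovered levels.* Let $u_k$ be the fraction of positive grid times with $k\notin U_0(t)$. The $0$-cells with $k\notin\bar U_0(I)$ form at most $4S+2$ intervals, each of length at most $u_k$. By (8),
$$\sum_k\rho_k(T)\le Q_0+CS\sum_k\sqrt{b_k}\,u_k^{1/4}\le CS^2\ell_0^{-\gamma/4}\sum_kb_k.$$
The last step uses Hölder's inequality, Lemma 6(b), and $L\le\sum_kb_k$.

If the left side is positive, (6) gives $\sum_kB_k(T)\le6\sum_kK_k$, and hence $\sum_kb_k\le7\sum_kK_k^2$. The last sum has expectation $O(L)$.

Off the event of Lemma 5, use $\sum_k\rho_k(T)\le3\sum_kK_k$. By Cauchy–Schwarz, this contributes $O(\sqrt L)$ to the expectation. Altogether,
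$$E\sum_k\rho_k(T)\le CL(\log\log L)^2(\log L)^{-\gamma/8}.$$
Since $\gamma/8>10^{-6}$, the theorem follows. ∎

## 6 Regret Lower Bounds and the Role of Adaptivity

We return to arbitrary trees and arbitrary policies. The adaptive adversary favors one child of each node along a path. It perturbs the costs in a direction that leaves the law of the node's own report unchanged, so the attacks on different stages do not interfere.

**Theorem 3.** If $T\ge(L+\Gamma)^2$, then $R_{\rm ada}\ge\Gamma\sqrt T/40$.

*Proof.* Fix the policies, and let $p_j$ be the weights that define $\Gamma$. We build a path downward from the root. Each node on the path, and each of its children, receives a *target* mean $m[\cdot,t]$ computed from events before round $t$. The root's target is $1/2$.

Suppose the path has reached a non-leaf node $i$. Consider experiments in which only $i$ and its ancestors run their policies. The reports of their remaining children are conditionally independent Bernoulli variables with the target means.

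Let $P_0$ be the experiment in which every child of $i$ has target $m[i,t]$. Write $x_t=(x[i,k,t])_k$ and set
$$\pi_k=E_0\Big[\frac1T\sum_t\frac{x_{t,k}^2}{\|x_t\|_2^2}\Big].$$
These numbers sum to one, so some child $j$ has $\pi_j\le p_j$. With $e_j$ the $j$-th unit vector, put
$$u=1+\log\frac1{p_j},\qquad\delta=\frac1{10}\sqrt{\frac uT},\qquad v_t=e_j-\frac{x_{t,j}}{\|x_t\|_2^2}\,x_t.$$
Then $\langle x_t,v_t\rangle=0$ and $\|v_t\|_2^2=v_{t,j}=1-x_{t,j}^2/\|x_t\|_2^2$.

Let $P_1$ be the experiment in which each child $k$ has target $m[i,t]-\delta v_{t,k}$. Adopt these targets and extend the path to $j$. Since $\sqrt u=1+\psi_1(p_j)$, the values of $\delta$ along a path sum to at most $(L+\Gamma)/(10\sqrt T)$. All targets therefore stay in $[1/4,3/4]$.

Because $\langle x_t,v_t\rangle=0$, the report of $i$ under $P_1$ is, given the past, Bernoulli with mean $m[i,t]$. It is also conditionally independent of the current choices and off-path draws above $i$. Hence extending the path does not change the law of anything constructed earlier.

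Define $\pi'$ as $\pi_j$, but under $P_1$. Let $\mathrm{kl}$ denote Bernoulli relative entropy. Data processing, the chain rule, and $\mathrm{kl}(m'\|m)\le(m'-m)^2/(m(1-m))$ give
$$\mathrm{kl}(\pi'\|\pi_j)\le\mathrm{KL}(P_1\|P_0)\le\tfrac{16}3\delta^2E_1\sum_t\|v_t\|_2^2\le\tfrac u{16}(1-\pi').$$

If $u\le16$, the bound $\mathrm{kl}(\pi'\|\pi_j)\ge(\sqrt{1-\pi_j}-\sqrt{1-\pi'})^2$ yields $1-\pi'\ge(1-\pi_j)/4$. If $u>16$, the bound $\mathrm{kl}(\pi'\|\pi_j)\ge\pi'(u-1)-\log2$ yields $\pi'\le1/2$. In either case $1-\pi'\ge(1-p_j)/4$. Using $p_j\sqrt u\le1$, we obtain
$$E_1\sum_t\big(m[i,t]-m[j,t]\big)=\delta T(1-\pi')\ge\frac{(1-p_j)\sqrt{uT}}{40}\ge\frac{\psi_1(p_j)\sqrt T}{40}.$$

Once the path reaches a leaf, an adaptive adversary can realize the final experiment. It draws that leaf's cost with the target mean. For each off-path child, it gives all leaves below that child one common draw with the child's target mean. The root's expected cost is $T/2$, and summing the last display along the path proves the theorem. ∎

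Stationary costs cannot compensate in this way. Instead, we show that the root's reports depend very weakly on any distant part of a suitable path. We can then lower the mean cost along the path without much changing the root's output.

Let $P_\mu$ be the law of $T$ independent Bernoulli($\mu$) variables. We use the standard Hölder argument for changing measure under a Rényi divergence bound; see, for example, [16].

**Lemma 7.** Let $\phi:\{0,1\}^T\to[0,1]$ satisfy $\mathrm{Var}_\mu\phi\le e^{-h^2}$. Let $0<\sigma<h$ and $\mu'=\mu-\sigma/(2\sqrt T)$, with $\mu,\mu'\in[1/4,3/4]$. Then both $\mathrm{Var}_{\mu'}\phi$ and $(E_{\mu'}\phi-E_\mu\phi)^2$ are at most $e^{-(h-\sigma)^2}$.

The proof is in Appendix G.

**Theorem 4.** Let $\omega=2\log(10+10\Gamma)$. If $T\ge4\Gamma^2$, then
$$R_{\rm sto}\ge c\,\Gamma_\omega\sqrt T\ge c\,\Gamma\sqrt{T/\omega}.$$

*Proof.* If all leaves below a node have mean $\mu$, its reports have law $P_\mu$, whatever the policies. Giving the leaves below one child of the root mean $1/2\pm c/\sqrt T$, and all other leaves mean $1/2$, thus yields the usual two-point bound $R_{\rm sto}\ge c\sqrt T$. This settles bounded $\Gamma$. By (1), we may now assume $\Gamma_\omega\ge\max\{4\sqrt\omega,40\}$.

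Fix the policies, and let $p_j$ be the weights that define $\Gamma_\omega$. Let $\mathcal A$ be the event $\sum_ty[r,t]\ge T/2$. We walk down the tree, keeping a node $i$, a mean $\mu$, and a number $h$. The means of all leaves outside the subtree of $i$ have already been assigned.

Let $\phi_i(z)$ be the probability of $\mathcal A$ when $i$ reports the sequence $z$. This does not depend on the subtree of $i$, since information moves only upward and randomness is private. We maintain $\mathrm{Var}_\mu\phi_i\le e^{-h^2}$. Initially $i=r$, $\mu=1/2$, $h=0$, and $E_\mu\phi_r\ge1/2$.

*Descending.* Suppose all leaves below $i$ had mean $\mu$. The children's report sequences would be independent with law $P_\mu$, and the sequence of $i$ would also have law $P_\mu$. Let $\phi_j$ be the conditional expectation of $\phi_i$ given the sequence of child $j$.

After centering, these are projections onto mutually orthogonal subspaces. Hence
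$$E_\mu\phi_j=E_\mu\phi_i,\qquad\sum_j\mathrm{Var}_\mu\phi_j\le\mathrm{Var}_\mu\phi_i.$$
Choose $j$ with $\mathrm{Var}_\mu\phi_j\le p_je^{-h^2}$. Assign mean $\mu$ to all leaves below its siblings, move to $j$, and increase $h^2$ by $\log(1/p_j)$.

*Shifting.* If now $h\ge2\sqrt\omega$, put $\sigma=h-\sqrt\omega$, lower $\mu$ by $\sigma/(2\sqrt T)$, and reset $h=\sqrt\omega$. By Lemma 7, the invariant is preserved and $E_\mu\phi$ changes by at most $e^{-\omega/2}$.

Repeat until a leaf is reached, and give it the final mean $\mu^*$. Let $\Sigma$ be the sum of the values $\sigma$, so that $\mu^*=1/2-\Sigma/(2\sqrt T)$.

The shifts divide the path into phases. By subadditivity of $\sqrt{\omega+z}-\sqrt\omega$, each $\sigma$ is at most the sum of $\psi_\omega(p_j)$ over its phase. Hence $\Sigma\le\Gamma$ and $\mu^*\ge1/4$, as Lemma 7 requires. Each $\sigma\ge\sqrt\omega\ge1$, so there are at most $\Gamma$ shifts. Therefore, in the final instance,
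$$P(\mathcal A)\ge\tfrac12-\Gamma e^{-\omega/2}\ge\tfrac25.$$

In any phase, the descents that do not trigger a shift have $\sum\log(1/p_j)<4\omega$, and so $\sum\psi_\omega(p_j)\le2\sqrt\omega$. A descent that triggers a shift has $\psi_\omega(p_j)\le h\le2\sigma$. Only the last phase can lack a shift. It follows that $\Gamma_\omega\le4\Sigma+2\sqrt\omega$, and so $\Sigma\ge\Gamma_\omega/8\ge5$.

Finally, let $X=\sum_t(y[r,t]-\mu^*)$. On $\mathcal A$ we have $X\ge\Sigma\sqrt T/2$. Since $\mu^*$ is the smallest mean, $X$ dominates a centered martingale with variance at most $T/4$. Its negative part thus has expectation at most $\sqrt T/2$. The regret is
$$EX\ge(\Sigma/5-1/2)\sqrt T\ge\Gamma_\omega\sqrt T/80.\qquad∎$$

**Corollary 1.** On the complete $D$-ary tree with $L$ stages and $T\ge CL^2\log D$,
$$R_{\rm ada}=\Theta\big(L\sqrt{T\log D}\big),\qquad R_{\rm obl}\ge R_{\rm sto}\ge c\,L\log D\sqrt{\frac T{\log(DL)}}.$$
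The bound of [1] is therefore optimal up to a constant when $D\ge L$, even for stochastic costs. For $D=2$ it is not optimal, and $R_{\rm ada}/R_{\rm obl}\to\infty$ as $L\to\infty$.

*Proof.* Substitute $\Gamma_\omega=L\log D/(\sqrt{\omega+\log D}+\sqrt\omega)$ into Theorems 1, 3, and 4. In Theorem 4, $\omega=O(\log(DL))$. For $D=2$, compare with Theorem 2. ∎

## 7 Conclusion

Distribution has a price even when exploration and education are free. For all sufficiently long horizons, the parameter $\Gamma$ determines the minimax regret of every tree: up to a constant against adaptive adversaries, and up to $O(\sqrt{\log(2+\Gamma)})$ against stochastic and oblivious ones. On binary trees, private randomness saves an unbounded factor against oblivious costs. The best exponent of $\log L$ in that saving lies between $10^{-6}$ and $1/2$, and finding it remains open.

## A Proof of Lemma 1

We use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

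On the children with $p_j\le1/2$, run the algorithm of [8]. Set $W_j=p_j$ and $\eta_j=\min\{1/2,\sqrt{\log(1/p_j)/T}\}$, and choose $j$ with probability proportional to $\eta_jW_j$. If $z_t$ is the resulting expected cost, multiply $W_j$ by $1+\eta_j(z_t-y[j,t])$.

The total weight is constant, so the regret to $j$ is at most $\log(1/p_j)/\eta_j+\eta_jT$. Together with the trivial bound $T$, this gives $2\sqrt{T\log(1/p_j)}\le C\psi_1(p_j)\sqrt T$.

If a child $0$ has $p_0>1/2$, combine it with this algorithm as in [9, 10]. Let $q=1-p_0$ and $\eta=\min\{1/2,\sqrt{\log(1/q)/T}\}$. Start with $V=q$, and follow the algorithm above with probability $V/(V+p_0)$ and child $0$ otherwise. After each round, multiply $V$ by $1+\eta(y[0,t]-z_t)$.

If $R_0$ is the regret to child $0$, then $\log(V+p_0)\le-\eta R_0$ at the end. Bounding the left side below by $\log p_0$ gives
$$R_0\le2\sqrt T\log(1/p_0)\le C\psi_1(p_0)\sqrt T.$$
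Bounding it below by $\log V$ shows that the regret to $(z_t)$ is at most $2\sqrt{T\log(1/q)}$. Since $q\ge p_j$ for $j\ne0$, the other children's bounds at most double. ∎

## B Proof of Lemma 2

We have $\tilde y_j\in[0,2/\sqrt T]$, so every multiplier lies in $[1/2,3/2]$. The sampling rule makes the total weight a nonnegative martingale, and its initial value is at most $8$. Let $\Lambda$ be the positive part of the logarithm of its final value. Then $P(\Lambda>z)\le8e^{-z}$.

Fix a dyadic $J\subseteq I$. Let $V\le|J|$ be the number of rounds in $J$ with $f\ne j$, divided by $T$. For $u\in[|J|^{-1/2},\sqrt T]$, choose $\eta\in(u/2,u]$. Taking logarithms in $W(j,J,\eta)\le e^\Lambda$ gives
$$\mathrm{reg}_j(J)+\frac1T\sum_{t\in J:\,f\ne j}\big(M_{\bar j}(t-1)^\alpha-M_j(t-1)^\alpha\big)\le uV+\frac8u(\Lambda+5\log u).$$

For (a), take $u=|J|^{-1/2}$ to get
$$\mathrm{reg}_j(J)\le M_j(t_2)^\alpha|J|+C(1+\Lambda)|J|^{1/4}.$$

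For (b), take $u=\max\{\Delta,|J|^{-1/2}\}$. Then $(u-\Delta)V\le1/u$, so
$$\mathrm{reg}_j(J)\le C(1+\Lambda)u^{-1/2}\le C(1+\Lambda)\Delta^{-1/4}|J|^{1/8}.$$

The interval $I$ is a disjoint union of dyadic intervals, at most two of each length. Summing the geometric series proves both claims with $K=C(1+\Lambda)$. ∎

## C Proof of Lemma 3

The lower bounds in (6) and (7) follow from the definition of credit. For the upper bound in (6), write $B=B_k(t)$ and note that $B^\alpha\le1+B/2$.

If $B=B_k(0)\le K_k$, apply (2) on $(0,t]$. Otherwise $\rho_k(u)=-B$ for some $u\le t$, and (2) on $(u,t]$ gives $\rho_k(t)\le-B+K_k+B^\alpha$. Both cases yield (6). The same argument with (3) and (5) yields (7).

Inequality (8) follows from (2), since $K_k+B_k(t_2)^\alpha\le2\sqrt{b_k(t_2)}$.

For (9), note that $A_k(t_1)^\alpha\ge\kappa^{250}$. If $B_k(t_2)\le\kappa^{100}$, then $\Delta\ge\kappa^{250}-\kappa\ge\kappa^{200}$, and (4) applies. Otherwise $\sqrt{b_k(t_2)}\le b_k(t_2)\kappa^{-50}$, and (8) applies. ∎

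## D Proof of Lemma 4

Fix one of the cells $I=(t_1,t_2]$ and put $F=F_a(t_2)$. Choose a scenario with $A'_F(t_2)<\sqrt{F-a}\le\sqrt d$. All levels below range over $(a,F]$. We have $K'_k\le\kappa$, and each of $\kappa$, $K_k$, $\sqrt w$, $\sqrt d$ is at most $\sqrt\beta$. Also, $\sqrt\beta\le\beta/\sqrt d\le\beta\kappa^{-50}$. Lemma 3 applies to both the actual execution and the scenario.

*Step 1: comparing the two executions.* By (6), $|Z_k(t)-Z_a(t)|\le3\beta$. By (7) in both executions,
$$Z'_F(t_2)\ge Y_F(t_2)-\sqrt d\ge Z_F(t_2)-5\sqrt\beta.$$
Hence $\sum_k\rho'_k(t_2)\ge-8\beta$, and (6) in the scenario gives
$$\sum_kB'_k(t_2)\le22\kappa\beta.\tag{10}$$

Using (6) again, $|Z'_k(t)-Z_k(t)|\le25\kappa\beta$ for all $t\le t_2$. With (5), this gives $|A'_k(t_2)-A_k(t_2)|\le25\kappa\beta$. So if one of these two credits is below $\sqrt d$, the $\alpha$-th power of the other is at most $C\sqrt\beta$.

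Apply (7) at both ends of $I$ in the execution with the small credit, and (3) in the other. This yields
$$Z_F(I)\le Z'_F(I)+C\sqrt\beta,\qquad Z'_k(I)\le Z_k(I)+C\sqrt\beta\ \text{ if }A_k(t_2)<\sqrt d.\tag{11}$$

*Step 2: regret in the scenario.* Since $B^\alpha\le\kappa+B\kappa^{-99}$ for all $B\ge0$, (2) gives
$$\rho'_k(I)\le2\kappa n^{1/4}+B'_k(t_2)\kappa^{-99}.$$
Use this for $k\le a+\sqrt d$ and for $k\ge F_a(t_1)$. Every other level has $A'_k(t_1)\ge\sqrt{k-a}\ge d^{1/4}$ by the definition of the front, so (9) applies. With (10),
$$\sum_k\max\{\rho'_k(I),0\}\le2\kappa n^{1/4}\big(F_a(t_2)-F_a(t_1)\big)+C\beta\kappa^{-48}.\tag{12}$$

*Step 3: regret in the actual execution.* Consider an upper segment $(x,F]$. Let $k$ be its first level with $A_k(t_2)<\sqrt d$. By (8) and (11),
$$\sum_{i=k}^F\rho_i(I)\le C\sqrt\beta+Z'_F(I)-Z'_k(I),$$
and (12) bounds the last difference.

The remaining levels $i$ of the segment, or all its levels if no such $k$ exists, have $A_i(t_2)\ge\sqrt d$. Those with $A_i(t_1)\ge\sqrt d$ contribute at most $2\beta\kappa^{-50}$ in total, by (9). Each of the others contributes at most $2b_in^{1/4}$, by (8). Its credit crosses $\sqrt d$ during $I$, which happens in at most one cell.

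Now sum over the at most $1/n$ cells. The front moves by at most $d\le\beta$ during them, so the total is at most
$$2\kappa n^{1/4}\beta+2n^{1/4}\beta+C\beta\kappa^{-48}/n\le C\beta\kappa^{-5}.\qquad∎$$

## E Proof of Lemma 5

Let $\mathcal F_k$ be generated by the private randomness of levels $1,\dots,k$. The function $F_a(\cdot)$ is $\mathcal F_a$-measurable.

Put $\lambda=\lceil(\log L)^{2/\gamma}\rceil$. Let $\mathcal E_a\in\mathcal F_{a+\lambda}$ be the event that

- $A_k(0)\ge\sqrt w$ for $a<k\le a+w$, and
- $K_k\le\max\{k-a,w\}^\gamma$ for $a<k\le a+\lambda$.

Given $\mathcal F_a$, the first condition has probability $e^{-w^{3/2}}$. Given that condition too, each $K_k$ still has a uniform exponential tail, by Lemma 2 and memorylessness. A union bound gives $P(\mathcal E_a\mid\mathcal F_a)\ge p:=e^{-w^{3/2}}/2$.

Except with probability $CLe^{-(\log L)^2/C}$, all $K_k\le(\log L)^2\le\lambda^\gamma$. In that case $\mathcal E_a$ implies that $a$ is lucky.

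Fix an $S$-block and a grid time $t$. Scan its seeds upward. Test $\mathcal E_a$ whenever $a$ has matured by $t$ and lies at least $\lambda$ above the previously tested seed. The decision to test $a$ is $\mathcal F_a$-measurable, as are the outcomes of earlier tests. For $m=\lceil(\log L)^2/p\rceil$, the probability that $m$ tests are made and the first $m$ all fail is therefore at most $e^{-(\log L)^2}$.

There are at most $L^2$ pairs of a block and a grid time. So, with probability at least $1-1/L$, none of these exceptional events occurs.

Suppose a block then had more than $m\lambda$ discarded seeds, and let $t$ be the latest of their maturity times. At least $m$ seeds are tested for this $t$, so a lucky seed has matured by $t$. This contradicts the discarding rule. Finally, $m\lambda=L^{o(1)}\le L^{1/6}$. ∎

## F Proof of Lemma 6

(a) Suppose $k$ leaves $U_s$ at grid time $t$. Runs only grow, so a block $G$ whose run covered $k$ has just ceased to be active. It now lies in an active block $G'=[g,g+\ell_{s'})$ of larger scale, which ignited at $t$.

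The run of $G$ had length at most $\ell_{s'+1}$, so $g<k<g+\ell_{s'}+\ell_{s'+1}$. The run of $G'$ contains $[g+\ell_{s'},g+\ell_{s'+1}]$ and misses $k$. Hence $G'$ contains $k$ or $k-\ell_{s'+1}$. There are at most two such blocks per scale, and each ignites once. So $k$ leaves at most $2S$ times.

(b) The $0$-block of a retained seed ignites at time $0$, and so always lies in an active block. The other $0$-blocks contain $O(\sqrt L+L^{5/6}\ell_0)$ levels in total.

An active $s$-block is covered by the run of any other active $s$-block that starts fewer than $\ell_{s+1}$ levels below it. The active $s$-blocks that are not fully covered are therefore at least $\ell_{s+1}$ apart. They contain at most $(L/\ell_{s+1}+1)\ell_s\le2L\ell_0^{-\gamma}$ levels. Sum over $s$. ∎

## G Proof of Lemma 7

Let $H(\theta)=\log(1+e^\theta)$. Let $\theta$ and $\theta+\zeta$ be the log-odds of $\mu$ and $\mu'$, so that $|\zeta|\le\frac{16}3|\mu-\mu'|$. Since $H''\le1/4$, for $q>1$ we have
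$$\log E_\mu\Big(\frac{dP_{\mu'}}{dP_\mu}\Big)^q=T\big[H(\theta+q\zeta)-qH(\theta+\zeta)+(q-1)H(\theta)\big]\le\frac{q(q-1)T\zeta^2}8\le q(q-1)\sigma^2.$$

Let $g=(\phi-E_\mu\phi)^2\in[0,1]$. Hölder's inequality with $q=h/\sigma$ gives
$$E_{\mu'}g\le(E_\mu g)^{1-1/q}e^{(q-1)\sigma^2}\le e^{-(h-\sigma)^2}.$$
The left side equals $\mathrm{Var}_{\mu'}\phi+(E_{\mu'}\phi-E_\mu\phi)^2$. ∎
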